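# Over-specified Groups in Gaussian Network Vector Autoregression: The Parisi Constant and the Minimal Penalty on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network autoregressions with latent groups are often fitted with more groups than the data contain. Zhu, Xu and Fan showed that least squares remains consistent in this case, and gave a sufficient penalty for selecting the number of groups. We study how far this penalty can be lowered. We assume Gaussian errors, distinct momentum effects and no covariates besides an intercept, with $N$ nodes, $T$ periods, $\log N=o(T)$ and $\log T=o(N)$. Suppose that the true intercepts vanish and the network is a nearly regular expander of diverging degree $d=o(\min\{N,T\})$. Then one superfluous group lowers the logarithm of the loss by $\{2P_*^2\pi_{\max}+o_p(1)\}/T$, where $\pi_{\max}$ is the largest group proportion and $P_*\approx0.7632$ is the Parisi constant of the Sherrington–Kirkpatrick spin glass. The estimator cuts a largest group in half and reports spurious network effects of exact order $\sqrt{d/T}$. The minimal penalty for this class of models is $2P_*^2/T\approx1.165/T$. For arbitrary networks and intercepts, $c/T$ suffices whenever $c>2\log2\approx1.386$.

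## 1 Introduction

Time series recorded on a large network rarely share a single set of dynamic parameters. Latent groups describe such heterogeneity with few parameters, but their number is unknown. A common practice is to fit several numbers of groups and compare the losses. To interpret this comparison, one must know how much the loss falls when a group is added that does not exist.

We study this question for the grouped network autoregression (GNAR) of Zhu, Xu and Fan (2022), abbreviated ZXF. Let $\mathbf A=(a_{ij})\in\{0,1\}^{N\times N}$ be a known adjacency matrix with zero diagonal. Put $n_i=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/n_i$, with $0/0=0$. For memberships $\mathbb G=(g_1,\dots,g_N)\in\{1,\dots,G\}^N$, the model with group intercepts is
$$
Y_{it}=\sum_{j=1}^N\beta_{g_ig_j}w_{ij}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}+\zeta_{g_i}+\varepsilon_{it},\qquad t=1,\dots,T.\tag{1.1}
$$
The $\beta_{gg'}$ are the network effects and the $\nu_g$ are the momentum effects. Let $Q$ be the average of the $NT$ squared residuals, and let $\widehat Q_G$ be its minimum over parameters and memberships. ZXF estimate the true number of groups $G_0$ by minimizing
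$$
\mathrm{GIC}(G)=\log\widehat Q_G+\lambda_{NT}G.\tag{1.2}
$$
For degrees of order $d$, their Theorem 2 asks for $\lambda_{NT}\gg d(d+\log N)^2/T$. What is actually needed depends on the over-fitting gain
$$
D_G=T\log(\widehat Q_{G_0}/\widehat Q_G),\qquad G>G_0.\tag{1.3}
$$

Without a network the basic case is classical. Fitting two intercepts to Gaussian white noise amounts to two-means clustering of $N$ time averages, and the gain tends to $2/\pi\approx0.637$ (Hartigan, 1978). In (1.1), however, $\beta_{g_ig_j}$ depends on the labels at both ends of an edge. A split $s_i=\pm1$ can therefore fit noise through the products $s_is_j$, and choosing the best such split is a spin glass problem. We show that for centered Gaussian models on expanders this mechanism displaces the classical one and determines the limit of $D_{G_0+1}$.

### 1.1 Comparison to existing works

Least squares estimation of grouped panels was developed by Bonhomme and Manresa (2015), and Liu et al. (2020) allowed an over-specified number of groups. Following ZXF, Ren et al. (2026) proved consistency of estimation and of group number selection for multi-relational networks. Andreou et al. (2027) obtained nonasymptotic recovery bounds for the Gaussian GNAR model without intercepts, including the case of an unknown network. These works give sufficient conditions and upper bounds. We know of no earlier limit for (1.3) in the GNAR model, nor of a sharp constant for the penalty in (1.2).

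The notion of a minimal penalty is due to Birgé and Massart (2007). That a search over memberships costs order $N\log G$ in squared error is familiar from block models (Gao et al., 2015), and our Theorem 1 is a counting bound of this kind. The exact limit turns out to differ from the counting bound. Closest in spirit is the work of Dembo et al. (2017), who found $P_*$ in the extremal cuts of random graphs of large degree. Our network is fixed, and the disorder comes from a dependent time series. Moreover, least squares chooses the sizes of the groups and refits every coefficient. The main difficulty is to prove that neither freedom improves on a balanced spin glass ground state.

We borrow several tools. The martingale lower bound on the Parisi functional follows the duality in El Alaoui et al. (2021) and Mourrat (2023). The second moment bound for weakly spiked matrices is from Montanari et al. (2015) and Perry et al. (2018). Completing a martingale to a deterministic variance is a standard device in martingale limit theory.

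### 1.2 Main Contributions and Organization

All results assume Gaussian errors, distinct momentum effects and the growth conditions of Section 2.1. First, we bound $D_G$ on every network, with no restriction on degrees. Second, for centered models on expanders, we show that $D_{G_0+1}\to2P_*^2\pi_{\max}$ in probability. Third, in the same setting, we find the leading term of the estimator with one superfluous group. Lastly, we show that the minimal penalty for this class is $2P_*^2/T$. The penalty condition of ZXF therefore cannot be lowered past this value, and our bound for general networks is within a factor $1.2$ of it.

Section 2 treats the over-specified estimator, Section 3 treats the selection of $G_0$, and Section 4 lists open questions. All proofs are in the Appendix.

**Notations.** We write $[G]=\{1,\dots,G\}$, and $\mathbf 1$ for a vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. True values carry a superscript $0$, and $N_g$ is the size of true group $g$. The matrix $\mathbf B$ has diagonal entries $\nu_{g_i}$ and off-diagonal entries $w_{ij}\beta_{g_ig_j}$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

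## 2 Model Estimation

### 2.1 Conditions

**Condition 1** (Distribution). The $\varepsilon_{it}$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ fixed. The stationary solution of (1.1) is observed at $t=0,\dots,T$.

**Condition 2** (Parameters). The number $G_0\ge1$ and the true parameters are fixed, with $\rho=\max_{g,g'}(|\beta^0_{gg'}|+|\nu_g^0|)<1$. The $\nu_g^0$ are distinct, and $N_g/N\to\pi_g>0$. Each parameter is estimated in a fixed interval $[-R,R]$ whose interior contains all true values.

**Condition 3** (Sample Size). $\log N=o(T)$ and $\log T=o(N)$.

**Condition 4** (Centered Model on an Expander). All $\zeta_g^0$ are zero. For some $d\to\infty$ with $d=o(\min\{N,T\})$, the in-degrees and out-degrees are uniformly $\{1+o(1)\}d$, and
$$\|d^{-1}\mathbf A-N^{-1}\mathbf 1\mathbf 1^\top\|\to0 .$$

Conditions 1–3 leave the network arbitrary. The network part of Condition 4 holds for non-bipartite Ramanujan graphs of diverging degree, and w.h.p. for Erdős–Rényi graphs with $d\gg\log N$, provided $d=o(\min\{N,T\})$. If also $d^2(d+\log N)^2=o(T)$, then Conditions 1–4 imply the model assumptions of Theorems 1 and 2 of ZXF. Our lower bounds thus apply within their setting.

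**Remark 1.** ZXF also include covariates $\mathbf z_i\in\mathbb R^p$ with first entry one, but their Conditions 1, 3 and 5 together force $p=1$. Suppose $p\ge2$ and fix $\delta>0$. By boundedness, a positive fraction of any group has its second covariate within $\delta$ of a common value $a$. The direction $(-a,1,0,\dots,0)$ shows that the average of $\mathbf z_i\mathbf z_i^\top$ over these nodes has an eigenvalue at most $\delta^2$. For small $\delta$ this violates their Condition 5. The restriction to intercepts therefore excludes no case covered by those conditions.

Throughout, $G$ is fixed, empty groups are allowed, and hats denote any global minimizer of $Q$. For a fitted label $a\in[G]$, let $\chi(a)$ be the true group whose momentum effect is nearest to $\widehat\nu_a$. The set of misclassified nodes is
$$
\mathcal M=\{i:\chi(\widehat g_i)\ne g_i^0\}.
$$
The majority-based membership error rate of ZXF is at most $|\mathcal M|/N$.

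### 2.2 An Upper Bound for Arbitrary Networks

For $G\ge G_0$, define
$$
U_G=2\max\Big\{\sum_{g=1}^{G_0}\pi_g\log k_g:\ k_g\in\{1,2,\dots\},\ \sum_gk_g=G\Big\}.
$$

**Theorem 1.** *Assume Conditions 1–3.*

*(a) If $G\ge G_0$, then $0\le D_G\le U_G+o_p(1)$.*

*(b) If $G<G_0$, there is a constant $c>0$ such that $\log\widehat Q_G\ge\log\widehat Q_{G_0}+c$ w.h.p.*

The proof is in Appendix A.2.

Write $\pi_{\max}=\max_g\pi_g$. For one superfluous group, the bound is $2\pi_{\max}\log2$. It treats different splits of a group as unrelated opportunities to fit noise. The exact answer must account for their correlations.

### 2.3 Exact Limits with an Over-specified $G$

Let $\mathbf J$ be an $n\times n$ matrix of independent standard normal variables, and put
$$
H(x)=n^{-3/2}x^\top\mathbf Jx,\qquad \kappa=\sqrt2P_*=\lim_{n\to\infty}E\max_{s\in\{\pm1\}^n}H(s).\tag{2.1}
$$
This defines $P_*$, the ground state energy of the Sherrington–Kirkpatrick model. Its numerical value is about $0.7632$. Our proofs use only the bounds $0.7627<P_*\le\sqrt{\log2}$, which are established in Lemma 2.

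**Theorem 2.** *Assume Conditions 1–4. Then*

*(a) $D_{G_0+1}\to2P_*^2\pi_{\max}$ in probability;*

*(b) $D_G\ge2P_*^2\pi_{\max}\lfloor\log_2(G-G_0+1)\rfloor-o_p(1)$ for every fixed $G>G_0$.*

The proof is in Appendix A.6.

The limit in (a) does not depend on the noise variance, the true coefficients or the degree. When $G_0=1$, it is about $1.83$ times the classical value $2/\pi$. When $G_0=1$ and $G=2^k$, Theorems 1 and 2 place $D_G$ between $1.16k$ and $1.39k$ w.h.p.

The next theorem describes the fit that produces this gain.

**Theorem 3.** *Assume Conditions 1–4 and let $G=G_0+1$. W.h.p., $\chi$ maps two labels to a true group $g^*$ with $\pi_{g^*}=\pi_{\max}$, and one label to every other true group. Set $\iota_a=1$ and $\iota_a=-1$ for the two labels of $g^*$, and $\iota_a=0$ otherwise. Let $v^*=1-(\nu^0_{g^*})^2$. Then:*

*(a) each of the two labels is given to $\{\pi_{\max}/2+o_p(1)\}N$ nodes, and $|\mathcal M|/N=o_p(1/T)$;*

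*(b) $|\widehat\nu_a-\nu^0_{\chi(a)}|+|\widehat\zeta_a|=o_p(T^{-1/2})$ for all $a\in[G]$;*

*(c) there is a random sign $\omega$ such that, for all $a,b\in[G]$,*
$$
\sqrt{T/d}\,\big(\widehat\beta_{ab}-\beta^0_{\chi(a)\chi(b)}\big)=\omega\,\iota_a\iota_b\,P_*\sqrt{2v^*/\pi_{\max}}+o_p(1);
$$

*(d) $TN^{-1}\|\widehat{\mathbf B}-\mathbf B^0\|_F^2=2P_*^2\pi_{\max}v^*+o_p(1)$.*

The proof is in Appendix A.6.

Part (d) gives the exact size of an error that Theorem 1(b) of ZXF bounds by $O_p\{d^2(d+\log N)^2/T\}$. Parts (b) and (c) show that the two halves agree in their momentum effects and intercepts to order $o_p(T^{-1/2})$, while their network effects differ in a checkerboard pattern. If the true network effects are zero, the fit reports influence of one sign within the halves and of the opposite sign between them. For $G_0=1$, $\nu^0=0$ and $d/T=0.1$, the leading term of these spurious effects is about $\pm0.34$, and it does not decrease with $N$.

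## 3 Consistent Selection of $G_0$

Let $\widehat G$ minimize (1.2) over $1\le G\le G_{\max}$, where $G_{\max}>G_0$ is fixed.

**Theorem 4.** *Assume Conditions 1–3, and let $\lambda_{NT}\ge0$ be deterministic with $\lambda_{NT}\to0$.*

*(a) If $\liminf T\lambda_{NT}>2\pi_{\max}\log2$, then $P(\widehat G=G_0)\to1$.*

*Assume also Condition 4.*

*(b) If $\limsup T\lambda_{NT}<2P_*^2\pi_{\max}$, then $P(\widehat G>G_0)\to1$.*

*(c) If $\liminf T\lambda_{NT}>2P_*^2$, then $P(\widehat G=G_0)\to1$. When all groups but one have $\pi_g\le2\pi_{\max}/3$, and in particular when $G_0=1$, it suffices that $\liminf T\lambda_{NT}>2P_*^2\pi_{\max}$.*

The proof is in Appendix A.7.

By (b) and (c), the penalty $c/T$ is consistent for every model satisfying Conditions 1–4 if $c>2P_*^2$, and fails for some such model if $c<2P_*^2$. By (a), $\lambda_{NT}=1.4/T$ is consistent on every network under Conditions 1–3. ZXF also need $d\lambda_{NT}\to0$. We avoid this requirement by assuming distinct momentum effects, which is stronger than their separation condition.

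## 4 Concluding Remarks

For centered Gaussian models on expanders, a superfluous group is used to fit noise on the edges, and the Parisi constant measures the resulting gain.

Several questions remain open. First, the worst-case penalty constant under Conditions 1–3 lies in $[2P_*^2,2\log2]$, and we have not determined it. Nonzero intercepts, bounded degrees or hubs may change the limit in Theorem 2. Second, when the two largest groups have similar sizes, Theorem 4 only brackets the threshold for an individual model, because splitting both groups leads to a multi-species spin glass. Third, we have not treated non-Gaussian errors. Lastly, our limits concern the global minimizer, and a local search may stop at a smaller gain.

## References

Andreou, P., Baek, C. and Pipiras, V. (2027). Homogeneity fusion for sparse grouped network VAR models. arXiv:2612.49976.

Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* 45. arXiv:1606.05335.

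Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, W.-K., Handschy, M. and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields* 171. arXiv:1609.04368.

Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. *Ann. Probab.* 45.

El Alaoui, A., Montanari, A. and Sellke, M. (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Statist.* 6.

Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020). Identification and estimation in panel models with overspecified number of groups. *J. Econometrics* 215.

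Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *Adv. Neural Inf. Process. Syst.* 28.

Mourrat, J.-C. (2023). Un-inverting the Parisi formula. arXiv:2308.10715.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Ren, Y., Zhu, X., Xu, G. and Ma, Y. (2026). Multi-relational network autoregression model with latent group structures. arXiv:2406.03296.

Zhu, X., Xu, G. and Fan, J. (2022). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. arXiv:2209.12229.

## Appendix: Technical Proofs

Dividing the data by $\sigma$ only rescales the intercepts and their range, so we take $\sigma=1$. A *candidate* consists of admissible parameters and a membership vector. Put $Q^0=(NT)^{-1}\sum_{i,t}\varepsilon_{it}^2$, the loss of the true model. The constants $c,C>0$ do not depend on $N$.

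### A.1 Known results

**(F1) Concentration.** The maximum of finitely many jointly Gaussian variables with variances at most $v$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2v)}$. Also, let $Z$ be centered Gaussian with covariance at most the identity, and let $\Pi_1,\dots,\Pi_m$ be deterministic orthogonal projections of rank at most $k$. Gaussian concentration and a union bound give
$$
\max_{l\le m}\|\Pi_lZ\|\le\sqrt k+\sqrt{2\log m}+O_p(1).\tag{A.1}
$$

**(F2) Comparison** (Sudakov–Fernique; Chatterjee, 2005). Let $X,X'$ be Gaussian vectors in $\mathbb R^m$ with equal means, and put $\delta_{ab}=E(X_a-X_b)^2-E(X'_a-X'_b)^2$. Then
$$|E\max_aX_a-E\max_aX'_a|\le\big(\max_{a,b}|\delta_{ab}|\log m\big)^{1/2}.$$
If all $\delta_{ab}\le0$, then $E\max_aX_a\le E\max_aX'_a$.

**(F3) Parisi formula** (Auffinger and Chen, 2017, Theorem 1 and Corollary 2). For a standard Brownian motion $\mathsf W$,
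$$
P_*=\inf_\gamma\sup_m\Big[E\Big|\mathsf W_1+\int_0^1\gamma(t)m_t\,dt\Big|-\frac12\int_0^1\gamma(t)(Em_t^2+t)\,dt\Big].
$$
Here $\gamma$ ranges over nonnegative, nondecreasing, right-continuous integrable functions on $[0,1)$, and $m$ over progressively measurable processes with $|m_t|\le1$.

**(F4) Orthogonal peaks** (Chen et al., 2018, Theorem 1 at zero field). Fix $k\ge1$ and $\epsilon>0$. W.h.p. there are $s^1,\dots,s^k\in\{\pm1\}^n$ with $H(s^l)>\kappa-\epsilon$, $|\langle s^l,\mathbf 1\rangle|<\epsilon n$, and $|\langle s^l,s^{l'}\rangle|<\epsilon n$ for $l\ne l'$.

### A.2 Proof of Theorem 1

Write $\mathbf y_t=(Y_{1t},\dots,Y_{Nt})^\top=\bar{\mathbf y}+\sum_{k\ge0}(\mathbf B^0)^k\boldsymbol\varepsilon_{t-k}$. The rows of $(\mathbf B^0)^k$ have $\ell_1$ norm at most $\rho^k$, so the mean $\bar{\mathbf y}$ has bounded entries. The covariance $\boldsymbol\Gamma$ of $\mathbf y_t$ satisfies $\boldsymbol\Gamma\succeq\mathbf I$.

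Suppose $\sum_k\|v^\top(\mathbf B^0)^k\|\le C$, and let $\eta_t=v^\top(\mathbf y_t-\bar{\mathbf y})$. The absolute autocovariances of $\eta_t$ sum to at most $C^2$, which bounds the norm of the covariance matrix of $(\eta_0,\dots,\eta_{T-1})$. The tail bounds for Gaussian linear and quadratic forms give, for $0<\delta<1$,
$$
P\Big(\Big|\frac1T\sum_{t=0}^{T-1}\eta_t\Big|+\Big|\frac1T\sum_{t=0}^{T-1}\eta_t^2-v^\top\boldsymbol\Gamma v\Big|>\delta\Big)\le4e^{-c\delta^2T}.\tag{A.2}
$$
Apply this to coordinate vectors and to their pairwise sums and differences. Since $\log N=o(T)$, all first and second sample moments of the lagged responses are within $o_p(1)$ of their expectations, uniformly.

For every real $\theta$, the variable $\exp\{\theta\sum_t\varepsilon_{it}Y_{j(t-1)}-\theta^2\sum_tY_{j(t-1)}^2/2\}$ has mean one. A union bound then shows that $\max_{i,j}|T^{-1}\sum_t\varepsilon_{it}Y_{j(t-1)}|=o_p(1)$. Likewise $\max_i|T^{-1}\sum_t\varepsilon_{it}|=o_p(1)$.

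For any candidate, the fitted minus the true conditional mean of $Y_{it}$ has the form $r_{it}=b_i^\top\mathbf y_{t-1}+c_i$. Here $\|b_i\|_1+|c_i|\le C$, and the $i$th entry of $b_i$ is $\nu_{g_i}-\nu^0_{g_i^0}$. Hence, uniformly over candidates,
$$
Q-Q^0=\frac1{NT}\sum_{i,t}(r_{it}^2-2\varepsilon_{it}r_{it})\ge\frac1N\sum_ib_i^\top\boldsymbol\Gamma b_i-o_p(1)\ge\frac1N\sum_i(\nu_{g_i}-\nu^0_{g_i^0})^2-o_p(1).
$$
Let $2\Delta$ be the smallest gap between true momentum effects. If $G_0=1$, then $\mathcal M$ is empty and we set $\Delta=1$. Each $i\in\mathcal M$ has $|\widehat\nu_{\widehat g_i}-\nu^0_{g_i^0}|\ge\Delta$, so
$$
\widehat Q_G-Q^0\ge\Delta^2|\mathcal M|/N-o_p(1).
$$
If $G<G_0$, then $\mathcal M$ contains an entire true group. Since $\widehat Q_{G_0}\le Q^0=1+o_p(1)$, part (b) follows.

If $G\ge G_0$, then $\widehat Q_G\le Q^0$. Thus $|\mathcal M|=o_p(N)$, and $\chi$ is onto w.h.p. Count the choices of $\chi$, of $\mathcal M$ and its labels, and of a label in $\chi^{-1}(g_i^0)$ for each remaining node. This shows that $\widehat{\mathbb G}$ lies w.h.p. in a deterministic set of cardinality at most $\exp\{NU_G/2+o(N)\}$.

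By the moment bounds above, $Q$ is Lipschitz in the parameters with an $O_p(1)$ constant, uniformly in the memberships. Rounding the parameters to a grid of mesh $(NT)^{-1}$ therefore changes $NTQ$ by $O_p(1)$. The grid has $e^{o(N)}$ points by Condition 3. For each fixed candidate,
$$
\exp\{NT(Q^0-Q)/2\}=\exp\Big\{\sum_{i,t}(\varepsilon_{it}r_{it}-r_{it}^2/2)\Big\}
$$
has mean one. Markov's inequality and a union bound give $0\le T(Q^0-\widehat Q_G)\le U_G+o_p(1)$. As $U_{G_0}=0$ and $Q^0=1+o_p(1)$, we obtain
$$
D_G=T(Q^0-\widehat Q_G)+o_p(1).\tag{A.3}
$$
Since $\widehat Q_G$ is nonincreasing in $G$, this proves (a). ∎

### A.3 A Gaussian approximation of the loss

In Sections A.3, A.5 and A.6 we assume Conditions 1–4. Put $\tau_i=\{1-(\nu^0_{g_i^0})^2\}^{-1/2}$ and $\mathcal N_i=\{j:a_{ij}=1\}$. Define the regressors and the scaled errors of a candidate by
$$
\mathcal X_{it}=\Big(1,\ \frac{Y_{it}}{\tau_i},\ \Big(\frac{dY_{jt}}{n_i\tau_j}\Big)_{j\in\mathcal N_i}\Big)^\top,
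$$
$$
u_i=\sqrt T\Big(\zeta_{g_i},\ \tau_i(\nu_{g_i}-\nu^0_{g_i^0}),\ \Big(\frac{\tau_j}{d}(\beta_{g_ig_j}-\beta^0_{g_i^0g_j^0})\Big)_{j\in\mathcal N_i}\Big)^\top.\tag{A.4}
$$
Then $r_{it}=T^{-1/2}u_i^\top\mathcal X_{i(t-1)}$. The array $u=(u_i)_{i\le N}$ has an intercept coordinate and a momentum coordinate for each node, and one coordinate for each directed edge.

**Lemma 1.** *On an enlarged probability space there is an array $Z$ of independent standard normal variables such that, uniformly over candidates,*
$$
NT(Q^0-Q)=2\langle Z,u\rangle-\|u\|^2+o_p(1)(N+\|u\|^2).
$$
*Moreover, w.h.p., $|\langle Z,u\rangle|\le C\sqrt N\|u\|$ for all candidates.*

*Proof.* Let $S_i=T^{-1/2}\sum_t\varepsilon_{it}\mathcal X_{i(t-1)}$ and $\mathbf V_i(t)=T^{-1}\sum_{l=1}^t\mathcal X_{i(l-1)}\mathcal X_{i(l-1)}^\top$. Then
$$
NT(Q^0-Q)=2\langle S,u\rangle-\sum_iu_i^\top\mathbf V_i(T)u_i.\tag{A.5}
$$

*Step 1: the quadratic term.* Let $\boldsymbol\Lambda=\mathrm{diag}(\nu^0_{g_i^0})$ and $\mathbf B_*=\boldsymbol\Lambda+N^{-1}(\beta^0_{g_i^0g_j^0})_{i,j}$. Splitting the matrices into blocks by true group and using Condition 4 gives
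$$\|\mathbf B^0-\mathbf B_*\|\le G_0^2\|(w_{ij})-N^{-1}\mathbf 1\mathbf 1^\top\|\to0 .$$
The rows of $\mathbf B_*$ have $\ell_1$ norm at most $\rho$. Hence the entries of
$$
\mathbf B_*^k-\boldsymbol\Lambda^k=\sum_{l=0}^{k-1}\mathbf B_*^l(\mathbf B_*-\boldsymbol\Lambda)\boldsymbol\Lambda^{k-1-l}
$$
are at most $k\rho^k/N$ in absolute value, and $\|\mathbf B_*^k\|\le(k+1)\rho^k$. It follows that $\|(\mathbf B^0)^{k_0}\|\le1/2$ for some fixed $k_0$ and all large $N$. Thus $\|(\mathbf B^0)^k\|$ decays geometrically, uniformly in large $N$.

Put $\mathcal U_i=\{i\}\cup\mathcal N_i$. For fixed $k$, the rows of $(\mathbf B^0)^k-\boldsymbol\Lambda^k$ indexed by $\mathcal U_i$ form a matrix of norm at most $o(1)+k(|\mathcal U_i|/N)^{1/2}=o(1)$. Since $\boldsymbol\Gamma=\sum_k(\mathbf B^0)^k(\mathbf B^{0\top})^k$, its principal submatrix on $\mathcal U_i$ is within $o(1)$ of $\mathrm{diag}(\tau_j^2)$ in norm, uniformly in $i$.

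Apply (A.2) on a $1/4$-net of the unit vectors supported on $\mathcal U_i$, for each $i$. These nets contain at most $N9^{2d+1}=e^{o(T)}$ points in total. As $d/n_i\to1$ uniformly, there is a deterministic $\delta=\delta_N\to0$ such that, w.h.p.,
$$
\max_i\|\mathbf V_i(T)-\mathbf I\|\le\delta.\tag{A.6}
$$

*Step 2: the linear term.* Let $I_t$ be the indicator that $\mathbf V_i(t)\preceq(1+\delta)\mathbf I$ for all $i$. It is known at time $t-1$ and is nonincreasing in $t$. Define $\widetilde S_i$ and $\widetilde{\mathbf V}_i$ by inserting $I_t$ in the sums defining $S_i$ and $\mathbf V_i(T)$. Then $\widetilde{\mathbf V}_i\preceq(1+\delta)\mathbf I$ always. Take a standard normal array $Z'$ independent of the data, and set
$$
\mathcal E_i=\{(1+\delta)\mathbf I-\widetilde{\mathbf V}_i\}^{1/2}Z_i',\qquad Z=(1+\delta)^{-1/2}(\widetilde S+\mathcal E).
$$
For any deterministic array $a$,
$$
Ee^{\mathrm i\langle a,\widetilde S+\mathcal E\rangle}=e^{-(1+\delta)\|a\|^2/2}\,E\exp\Big\{\mathrm i\langle a,\widetilde S\rangle+\frac12\sum_ia_i^\top\widetilde{\mathbf V}_ia_i\Big\}.
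$$
The last exponential is the terminal value of a bounded martingale starting at one. Hence $Z$ is exactly standard normal.

On the event (A.6) we have $S=\sqrt{1+\delta}\,Z-\mathcal E$. Given the data, $\mathcal E$ is then centered Gaussian with covariance at most $2\delta\mathbf I$. An entry of $u$ depends only on the type of its coordinate and on the fitted and true labels of the nodes involved. So $u$ lies in one of $G^N$ deterministic subspaces of bounded dimension. By (A.1), w.h.p.,
$$|\langle Z,u\rangle|\le C\sqrt N\|u\|\quad\text{and}\quad|\langle\mathcal E,u\rangle|\le C\sqrt{\delta N}\|u\|$$
for all candidates. Substituting in (A.5) completes the proof. ∎

### A.4 Two lemmas on the spin glass

**Lemma 2.** $0.7627<\int_0^1\sqrt{\cos(\pi t/2)}\,dt\le P_*\le\sqrt{\log2}$.

*Proof.* The maximum in (2.1) is over $2^n$ centered Gaussian variables of variance $1/n$, so $\kappa\le\sqrt{2\log2}$.

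For the lower bound, let $\mathcal F_t$ be the Brownian filtration and put
$$
X_t=\int_0^t\{(\pi/2)\cos(\pi l/2)\}^{1/2}d\mathsf W_l,\qquad m_t=E\{\mathrm{sign}(X_1)\mid\mathcal F_t\}.
$$
Two copies of $X_1$ that are conditionally independent given $\mathcal F_t$ are standard normal with correlation $\sin(\pi t/2)$. The arcsine formula for the product of their signs gives $Em_t^2=t$, and hence $Em_1m_t=t$.

Use this $m$ in (F3), together with $|y|\ge m_1y$. The terms containing $\gamma$ cancel, leaving
$$
P_*\ge Em_1\mathsf W_1=\sqrt{2/\pi}\,\mathrm{Cov}(X_1,\mathsf W_1)=\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.76276\ldots\quad∎
$$

For $s\in\{\pm1\}^n$, let $\mu(s)=n^{-1}\sum_is_i$, and put $\mathcal B=\{s:|\mu(s)|\le3/5\}$. For $s\in\mathcal B$, define the standardized split
$$
x(s)=\{s-\mu(s)\mathbf 1\}/\sqrt{1-\mu(s)^2}.
$$
It is orthogonal to $\mathbf 1$, has squared norm $n$, and has entries at most $2$ in absolute value. Write $q(s,s')=\langle x(s),x(s')\rangle/n$.

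Fix $r$, and let $z_1,\dots,z_r$ be standard normal vectors in $\mathbb R^n$, independent of each other and of $\mathbf J$. Set $H_0(s)=H(x(s))$, and $H_k(s)=\langle z_k,x(s)\rangle/n$ for $k\in[r]$. These processes are independent, with covariance $q^2/n$ for $k=0$ and $q/n$ for $k\ge1$. Define the compact convex set
$$
\mathcal K=\Big\{(\mu,e,f)\in\mathbb R\times\mathbb R\times\mathbb R^r:\ |\mu|\le\tfrac35,\ \|f\|\le1,\ |e|+\frac{\|f\|^2}{\sqrt2}+\frac{\mu^2}{20}\le\kappa\Big\}.
$$

**Lemma 3.** *The distance from $(\mu(s),H_0(s),\dots,H_r(s))$ to $\mathcal K$ is $o_p(1)$, uniformly over $s\in\mathcal B$. Every point of $\mathcal K$ satisfies*
$$
e^2+\|f\|^2\le\kappa^2-(\mu^2+\|f\|^2)/100.\tag{A.7}
$$

*Proof. Step 1: planting.* Let $v$ be independent of $\mathbf J$, and uniform either on $\{\pm1\}^n$ or on the sphere of radius $\sqrt n$. Let $v'$ be an independent copy. In both cases the even moments of $\langle v,v'\rangle/\sqrt n$ are at most those of a standard normal variable. For fixed $|\theta|<1/\sqrt2$, the likelihood ratio of $\mathbf J+\theta vv^\top/\sqrt n$ with respect to $\mathbf J$ therefore has second moment
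$$
E\exp\{\theta^2\langle v,v'\rangle^2/n\}\le(1-2\theta^2)^{-1/2}.
$$
By the Cauchy–Schwarz inequality, any property that holds w.h.p. for $\mathbf J$ also holds w.h.p. for the shifted matrix. The shift replaces $H(x)$ by $H(x)+\theta(\langle v,x\rangle/n)^2$.

Apply this to $\max_sH(s)\le\kappa+o_p(1)$, with $v$ on the cube. The substitutions $s_i\mapsto v_is_i$ and $J_{ij}\mapsto v_iv_jJ_{ij}$ preserve the law of $\mathbf J$ and turn $v$ into $\mathbf 1$. Letting $\theta\uparrow1/\sqrt2$ and using (F1), we get
$$
E\max_s\{H(s)+\mu(s)^2/\sqrt2\}\le\kappa+o(1).\tag{A.8}
$$

*Step 2: the cost of imbalance.* Fix an attainable value $\mu$ with $|\mu|\le3/5$, and put $w=\sqrt{1-\mu^2}\ge4/5$. If $\mu(s)=\mu(s')=\mu$, then $\bar q=\langle s,s'\rangle/n$ equals $\mu^2+w^2q$. Thus $1-\bar q=w^2(1-q)$ and $\bar q\ge q$, so
$$
1-\bar q^2\ge w^2(1-q^2).
$$
By (F2) and (A.8), uniformly in $\mu$,
$$
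w\,E\max_{\mu(s)=\mu}H_0(s)\le E\max_{\mu(s)=\mu}H(s)\le\kappa-\mu^2/\sqrt2+o(1).
$$
Since $\kappa<1.178$ by Lemma 2,
$$
\kappa-\frac{\kappa-\mu^2/\sqrt2}{w}=\frac{\mu^2}{w}\Big(\frac1{\sqrt2}-\frac\kappa{1+w}\Big)\ge\frac{\mu^2}{20}.
$$
Now use (F1), a union bound over at most $n+1$ values of $\mu$, and the symmetry $\mathbf J\mapsto-\mathbf J$. This gives
$$
\max_{s\in\mathcal B}\{|H_0(s)|+\mu(s)^2/20\}\le\kappa+o_p(1).\tag{A.9}
$$

*Step 3: the cost of fitting the linear terms.* Fix a unit vector $b\in\mathbb R^r$ and put $z=\sum_kb_kz_k$. Then $\|z\|/\sqrt n\to1$ in probability, and so $|\sum_kb_kH_k(s)|\le1+o_p(1)$ uniformly in $s$. Apply Step 1 to (A.9) with $v=\sqrt n\,z/\|z\|$, using both signs of $\theta$. Letting $|\theta|\uparrow1/\sqrt2$, we obtain
$$
\max_{s\in\mathcal B}\Big\{|H_0(s)|+\frac1{\sqrt2}\Big(\sum_{k=1}^rb_kH_k(s)\Big)^2+\frac{\mu(s)^2}{20}\Big\}\le\kappa+o_p(1).
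$$
Taking $b$ in arbitrarily fine finite nets shows that the inequalities defining $\mathcal K$ hold up to $o_p(1)$. By compactness, the first assertion follows.

*Step 4: proof of (A.7).* Let $y=\|f\|^2\le1$ and $h=\kappa-y/\sqrt2$, so that $h>0.37$. From $|e|\le h-\mu^2/20$ we get $e^2\le h^2-h\mu^2/20$. Moreover,
$$
h^2+y=\kappa^2-y(2P_*-1-y/2)\le\kappa^2-0.025y
$$
by Lemma 2. Adding these inequalities proves (A.7). ∎

### A.5 Transfer to the network

Fix a true group $g$, put $n=N_g$, and index $s\in\{\pm1\}^n$ by its nodes. Consider the memberships that split $g$ according to $s$ and leave the other true groups intact. Let $\mathcal L(s)$ be the linear space of arrays whose entries depend only on the type of the coordinate and on these labels. Any candidate with these memberships has $u\in\mathcal L(s)$.

For $a,b\in\mathbb R^N$, let $[a,b]$ be the array with entry $a_ib_j$ on each edge $(i,j)$ and zero on the node coordinates. Condition 4 gives
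$$
\langle[a,b],[a',b']\rangle=\frac dN\langle a,a'\rangle\langle b,b'\rangle+o(dN),\tag{A.10}
$$
uniformly over vectors with entries bounded by $2$.

For $s\in\mathcal B$, extend $x=x(s)$ by zero outside group $g$. Let $\mathbf 1_h$ be the indicator of true group $h$. The following arrays span $\mathcal L(s)$:

- The quadratic array $\phi_0(s)=\sqrt{N/d}\,[x,x]/n$.
- The $r=2G_0+2$ linear arrays $\phi_1(s),\dots,\phi_r(s)$. These are $[x,\mathbf 1_h]$ and $[\mathbf 1_h,x]$ for $h\in[G_0]$, each multiplied by $\{N/(dnN_h)\}^{1/2}$, and the vector $x/\sqrt n$ placed on the intercept or on the momentum coordinates.
- Finitely many arrays $\psi_l$ that do not depend on $s$. These are $\{N/(dN_hN_{h'})\}^{1/2}[\mathbf 1_h,\mathbf 1_{h'}]$, and $\mathbf 1_h/\sqrt{N_h}$ placed on either type of node coordinate.

Since $x$ is orthogonal to every $\mathbf 1_h$, (A.10) shows that their Gram matrix is $\mathbf I+o(1)$, uniformly in $s\in\mathcal B$. It also gives, uniformly in $s,s'\in\mathcal B$,
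$$
\langle\phi_k(s),\phi_l(s')\rangle=o(1)+\begin{cases}q(s,s')^2,&k=l=0,\\ q(s,s'),&k=l\ge1,\\0,&k\ne l.\end{cases}\tag{A.11}
$$
Put $F_k(s)=\langle Z,\phi_k(s)\rangle/\sqrt n$, with $Z$ from Lemma 1.

**Lemma 4.** *(a) The distance from $(\mu(s),F_0(s),\dots,F_r(s))$ to $\mathcal K$ is $o_p(1)$, uniformly over $s\in\mathcal B$.*

*(b) Fix $k\ge1$ and $\epsilon>0$. W.h.p. there are $s^1,\dots,s^k\in\mathcal B$ with $\sum_lF_0(s^l)\ge k\kappa-\epsilon$ and $|q(s^l,s^{l'})|\le\epsilon$ for $l\ne l'$.*

*Proof.* By (A.11), the covariances of $(F_k)$ and $(H_k)$ differ by $o(1/n)$, uniformly. Let $\ell$ be a fixed linear functional. By (F2), the expected maxima over $\mathcal B$ of $\ell(\mu,F_0,\dots,F_r)$ and $\ell(\mu,H_0,\dots,H_r)$ differ by $o(1)$. Both maxima concentrate by (F1). Lemma 3 therefore yields
$$
\max_{s\in\mathcal B}\ell(\mu(s),F_0(s),\dots,F_r(s))\le\max_{\mathcal K}\ell+o_p(1).
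$$
Every neighborhood of the compact convex set $\mathcal K$ contains a finite intersection of half-spaces $\{\ell\le\max_{\mathcal K}\ell+\eta\}$ with $\eta>0$. This proves (a).

For (b), note that $\|x(s)-s\|\le C|\mu(s)|\sqrt n$ on $\mathcal B$, and that $\|\mathbf J\|\le3\sqrt n$ w.h.p. Hence (F4), with a smaller tolerance, gives the assertion for $H_0$, with $k\kappa-\epsilon/2$ as the lower bound. Now compare $\sum_lF_0(s^l)$ with $\sum_lH_0(s^l)$ on the deterministic set of tuples satisfying the overlap constraints. It has at most $2^{kn}$ elements, so by (F1) and (F2) the two maxima differ by $o_p(1)$. ∎

### A.6 Proofs of Theorems 2 and 3

*Step 1: the lower bound.* Choose $g$ with $\pi_g=\pi_{\max}$, let $k=\lfloor\log_2(G-G_0+1)\rfloor$, and take $s^1,\dots,s^k$ from Lemma 4(b). Split group $g$ according to the sign patterns $(s_i^1,\dots,s_i^k)$. This uses at most $G_0-1+2^k\le G$ labels in total. With these memberships, the array
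$$
u=\kappa\sqrt n\sum_{l=1}^k\phi_0(s^l)
$$
corresponds through (A.4) to changing the true network effects by $O(\sqrt{d/T})=o(1)$. It therefore comes from a candidate when $N$ is large. We have $\langle Z,u\rangle\ge\kappa n(k\kappa-\epsilon)$ and $\|u\|^2\le\kappa^2n\{k+k^2\epsilon^2+o(1)\}$. Since $\epsilon$ is arbitrary, Lemma 1 gives
$$
T(Q^0-\widehat Q_G)\ge k\kappa^2\pi_{\max}-o_p(1).\tag{A.12}
$$
Together with (A.3), this proves Theorem 2(b). From now on $G=G_0+1$ and $k=1$.

*Step 2: removing misclassified nodes.* Let $\widehat u$ be the array of the estimator. Since $\widehat Q_G\le Q^0$, Lemma 1 gives $\|\widehat u\|^2\le CN$ w.h.p. Each node of $\mathcal M$ has a momentum coordinate of absolute value at least $\Delta\sqrt T$. Hence $|\mathcal M|\le CN/T$ w.h.p.

Let $\Omega$ be the set of coordinates that involve a node of $\mathcal M$. It contains $O(N/T)$ node coordinates and $O(Nd/T)=o(N)$ edges. There are only $e^{o(N)}$ sets $\mathcal M$ of the permitted size. Writing subscripts for restriction to a set of coordinates, (A.1) gives $\|Z_\Omega\|=o_p(\sqrt N)$. Lemma 1 now yields
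$$
NT(Q^0-\widehat Q_G)=2\langle Z,\widehat u_{\Omega^c}\rangle-\|\widehat u_{\Omega^c}\|^2-\|\widehat u_\Omega\|^2+o_p(N).\tag{A.13}
$$

As $\chi$ is onto w.h.p., exactly one true group $g^*$ receives two labels. Give each $i\in\mathcal M$ a label in $\chi^{-1}(g_i^0)$. The corrected memberships split $g^*$ according to some $\widehat s$ and leave the other groups intact. Let $\widetilde u\in\mathcal L(\widehat s)$ be the array of the estimated parameters with these memberships. It agrees with $\widehat u$ outside $\Omega$. Put $n=N_{g^*}$.

*Step 3: excluding very uneven splits.* If $s\notin\mathcal B$, its smaller part contains less than one fifth of the group. The entropy of the distribution $(1/5,4/5)$ is less than $0.5005$. So on the event $\widehat s\notin\mathcal B$, the array $\widehat u_{\Omega^c}$ lies in one of at most $\exp\{0.5005\,\pi_{\max}N+o(N)\}$ deterministic subspaces of bounded dimension, indexed by $(g^*,\widehat s,\mathcal M)$.

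On a subspace with projection $\Pi$, we have $2\langle Z,u\rangle-\|u\|^2\le\|\Pi Z\|^2$. By (A.1), the right side of (A.13) is then at most $1.001\pi_{\max}N+o_p(N)$. This contradicts (A.12), because $\kappa^2>1.16$. Hence $\widehat s\in\mathcal B$ w.h.p.

*Step 4: the upper bound.* Each spanning array of $\mathcal L(\widehat s)$ has node entries $O(N^{-1/2})$ and edge entries $O\{(dN)^{-1/2}\}$. Its squared norm on $\Omega$ is therefore $O(1/T)$. Since these arrays are asymptotically orthonormal, $\|\widetilde u_\Omega\|=o_p(1)\|\widetilde u\|$. It follows that $\|\widetilde u\|=O_p(\sqrt N)$, and that $\widehat u_{\Omega^c}$ may be replaced by $\widetilde u$ in (A.13).

Expand
$$
\widetilde u=\sqrt n\Big\{\alpha_0\phi_0(\widehat s)+\sum_{l=1}^r\alpha_l\phi_l(\widehat s)+\sum_l\alpha_l'\psi_l\Big\},
$$
where all coefficients are $O_p(1)$. Write $\alpha=(\alpha_1,\dots,\alpha_r)$, $\mu=\mu(\widehat s)$, $e=F_0(\widehat s)$ and $f=(F_1(\widehat s),\dots,F_r(\widehat s))$. Since $\langle Z,\psi_l\rangle=O_p(1)$, completing squares gives
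$$
\frac{NT}{n}(Q^0-\widehat Q_G)=e^2+\|f\|^2-(\alpha_0-e)^2-\|\alpha-f\|^2-\|\alpha'\|^2-\frac{\|\widehat u_\Omega\|^2}{n}+o_p(1).\tag{A.14}
$$
Lemma 4(a) holds simultaneously for the finitely many true groups. Combined with (A.7), it gives
$$
e^2+\|f\|^2\le\kappa^2-(\mu^2+\|f\|^2)/100+o_p(1).\tag{A.15}
$$
Thus $T(Q^0-\widehat Q_G)\le\kappa^2\pi_{g^*}+o_p(1)$. By (A.12) and (A.3), this proves Theorem 2(a), and shows that $\pi_{g^*}=\pi_{\max}$ w.h.p.

*Step 5: the form of the estimator.* The left side of (A.14) now tends to $\kappa^2$. Every subtracted term in (A.14) and (A.15) must therefore be $o_p(1)$. Consequently,
$$
\mu,\ f,\ \alpha,\ \alpha'=o_p(1),\qquad|\alpha_0|=\kappa+o_p(1),\qquad\|\widehat u_\Omega\|^2=o_p(N).
$$
Since $T\Delta^2|\mathcal M|\le\|\widehat u_\Omega\|^2$, Theorem 3(a) follows. The node entries of $\widetilde u$ are $o_p(1)$, which is (b) by (A.4).

With $\omega=\mathrm{sign}(\alpha_0)$, the edge entries satisfy
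$$
\sqrt d\,\widetilde u_{ij}=\omega\kappa\,\pi_{\max}^{-1/2}\,\iota_a\iota_b+o_p(1)
$$
uniformly, where $a$ and $b$ are the corrected labels of $i$ and $j$. By (A.10), every pair of labels occurs on some edge. Using (A.4) and $\tau_j^{-2}=v^*$ on group $g^*$, we obtain (c).

Finally, $\|\widehat u-\omega\kappa\sqrt n\,\phi_0(\widehat s)\|=o_p(\sqrt N)$. The entry of $\sqrt T(\widehat{\mathbf B}-\mathbf B^0)$ on an edge $(i,j)$ is $d\,\widehat u_{ij}/(n_i\tau_j)$, and its $i$th diagonal entry is the momentum coordinate of $\widehat u_i$ divided by $\tau_i$. Hence $T\|\widehat{\mathbf B}-\mathbf B^0\|_F^2=\kappa^2nv^*+o_p(N)$, which is (d). ∎

### A.7 Proof of Theorem 4

By Theorem 1(b) and $\lambda_{NT}\to0$, we have $\widehat G\ge G_0$ w.h.p. For $k\ge1$,
$$
T\{\mathrm{GIC}(G_0+k)-\mathrm{GIC}(G_0)\}=kT\lambda_{NT}-D_{G_0+k}.
$$
The inequality $\log k_g\le(k_g-1)\log2$ for positive integers gives $U_{G_0+k}\le2k\pi_{\max}\log2$. Part (a) thus follows from Theorem 1(a). Part (b) follows from Theorem 2(a) on taking $k=1$.

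For (c), Theorem 2(a) handles $k=1$. For $k\ge2$,
$$U_{G_0+k}\le2\log(k+1)\le k\log3<k\kappa^2,$$
because $\log3<1.099$ and $\kappa^2>1.163$ by Lemma 2. This proves the first assertion.

Now suppose that all groups but one have $\pi_g\le2\pi_{\max}/3$. Raising $k_g$ from $j$ to $j+1$ adds $2\pi_g\log(1+1/j)$ to the expression defining $U_G$. The first increment of the largest group is $2\pi_{\max}\log2$. Every other increment is at most two thirds of this, since $\log(3/2)<(2/3)\log2$. For $k\ge2$ we conclude that
$$
U_{G_0+k}\le\frac{4k+2}{3}\pi_{\max}\log2\le\frac{5\log2}{3}\,k\pi_{\max}<k\kappa^2\pi_{\max},
$$
because $(5/3)\log2<1.156$. The second assertion follows from Theorem 1(a). ∎
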